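# A short proof of asymptotic normality for a robust estimator of mean and covariance with dropouts

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of Qin and Zhu's theorem that their two-stage robust estimator for longitudinal linear models is asymptotically normal. The setting is theirs: elliptical errors, dropout at random, equations standardized by the true scales, and convergent sandwich matrices. We take the location and scatter estimates in the weights to be consistent, and we add a first-moment condition on the covariates. An example shows that the theorem is false without some such condition. The original compactness, uniform convergence and continuous differentiability conditions are not needed. The proof sums the scores visit by visit, so that the estimated regressors and weights can be treated as constants.

**Keywords:** asymptotic normality; Cholesky decomposition; dropouts; monotone estimating equations; robustness

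## 1. Introduction

Repeated measurements on a subject are correlated, and in practice they are often incomplete and contaminated. The Cholesky decomposition turns their covariance parameters into regression coefficients, as in Pourahmadi [7] and Yao and Li [12]. Qin and Zhu [8] used it to estimate the mean and covariance robustly under dropout. They fit the mean from the first visit, and then use the resulting residuals as extra regressors in a weighted Huber regression. Their Theorem 1 states that the final estimator is asymptotically normal. The difficulty is that the preliminary fit enters both the regressors and the nonsmooth weights.

The argument outlined in [8] uses a separate limit theorem for the preliminary fit, together with compactness, uniform convergence and differentiability conditions. Its details are in an online supplement, which we have not seen and do not use. The general method for two-stage estimators, described by Newey and McFadden [5], proves consistency and then expands the stacked equations in all parameters. Liu *et al.* [4] linearize estimating equations for a related sequence of robust regressions under dropout. The convexity method of Pollard [6] and Hjort and Pollard [1], which is closest to ours, removes the consistency step. However, it requires a local expansion as input, and the estimated regressors and weights are what make that expansion difficult here. Such dependence is often avoided by fitting the first stage on a separate sample; see Schick [9] and the short proof of Syrgkanis [10]. The estimator of [8] uses the same subjects twice.

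Our observation is that the earlier visits can play the part of the separate sample. The resulting proof has three features. First, the regressors and weights at a visit are known before its response, so one variance bound removes their estimation error from the score. Nothing is differentiated with respect to them, and no uniform limit theorem is used. Second, monotonicity gives consistency, the rate and the linear representation from one inequality. Third, the preliminary estimator is the one-visit case of the final estimator and needs no proof of its own.

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem and compares its conditions with those of [8], and Section 5 gives some discussion. The whole proof is in Appendix 1. Two complements, on which the proof does not depend, are in Appendices 2 and 3.

## 2. Models

Consider $n$ independent subjects with $m$ scheduled visits each, and let

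$$Y_{ij}=X_{ij}^T\beta_0+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$

The covariates $X_{ij}\in\mathbb R^p$ may be fixed or random. The error vectors $\epsilon_i$ are independent of the covariates and have a common elliptical density with mean zero and covariance $\Sigma_0$. That is, their density at $x$ is a function of $x^T\Sigma_0^{-1}x$.

Let $R_{ij}$ indicate that $Y_{ij}$ is observed, with $1=R_{i1}\ge\dots\ge R_{im}$. Responses are missing at random (MAR): given the subject's covariates $X_i$ and responses $Y_i$, the probability that visit $k$ is the last one depends only on $X_i,Y_{i1},\dots,Y_{ik}$. Hence the conditional law of $(R_{i1},\dots,R_{ij})$ depends only on $X_i,Y_{i1},\dots,Y_{i,j-1}$.

## 3. Estimation method

Write $C\Sigma_0C^T=\operatorname{diag}(b_1^2,\dots,b_m^2)$, where $C$ is unit lower triangular with entries $-c_{jk}$ below the diagonal. With $e_i=C\epsilon_i$, the model becomes

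$$Y_{ij}=X_{ij}^T\beta_0+\sum_{k<j}c_{jk}\epsilon_{ik}+e_{ij}=D_{ij}^T\theta_0+e_{ij}.$$

Here $\theta_0=(\beta_0^T,c_{21},c_{31},\dots,c_{m,m-1})^T$, and $D_{ij}$ contains $X_{ij},\epsilon_{i1},\dots,\epsilon_{i,j-1}$ in the matching positions and zeros elsewhere.

Let $\psi$ be odd, bounded, nondecreasing and Lipschitz, such as the Huber function or a smoothed version of it. Put $\psi_j(x)=\psi(x/b_j)/b_j$, and set $\psi_j'=0$ where the derivative does not exist. The preliminary estimator $\hat\beta_f$ is a function of the first-visit data that solves

$$\sum_i \hat w_iX_{i1}\,\psi_1(Y_{i1}-X_{i1}^T\beta)=0. \tag{1}$$

Let $\hat D_{ij}$ be $D_{ij}$ with each $\epsilon_{ik}$ replaced by $Y_{ik}-X_{ik}^T\hat\beta_f$. The final estimator $\hat\theta$ solves

$$\sum_{i,j}R_{ij}\hat w_{ij}\hat D_{ij}\,\psi_j(Y_{ij}-\hat D_{ij}^T\theta)=0. \tag{2}$$

These are Equations (4) and (7) of [8]. Any measurable solutions may be used, and the equations need only hold with probability tending to one.

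The weights are $\hat w_i=w(X_{i1};\hat\eta_0)$ and $\hat w_{ij}=w(\hat D_{ij};\hat\eta_j)$, where

$$w(x;\eta)=\min\left[1,\ \kappa\{(x-\mu)^T\Lambda^{-1}(x-\mu)\}^{-r/2}\right],\qquad \eta=(\mu,\Lambda),\quad r\ge1.$$

Structural zeros and an intercept are left out of the quadratic form, and $\kappa>0$ may depend on its dimension. The location and scatter estimate $\hat\eta_0$ is computed from the $X_{i1}$, and $\hat\eta_j$ from the rows $\hat D_{ij}$ available at visit $j$. Each $\hat\eta_j$, $0\le j\le m$, is assumed to converge in probability, at any rate, to a constant $\eta_j$ with positive definite scatter matrix.

**Remark 1** The proof of Theorem 1 uses only two properties of $w$. It is nonnegative, and $xw(x;\eta)$ is jointly continuous and bounded when $\eta$ ranges over a small closed cube $N_j$ centred at $\eta_j$. Boundedness follows from $r\ge1$.

## 4. Asymptotic properties

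Denote $w_i=w(X_{i1};\eta_0)$, $a_{ij}=R_{ij}w(D_{ij};\eta_j)D_{ij}$ and $H_{ij}=\sum_{k<j}c_{jk}X_{ik}$. The scores and slopes of the two stages are

$$A_i=w_iX_{i1}\psi_1(e_{i1}),\qquad P_n=\sum_iw_i\psi_1'(e_{i1})X_{i1}X_{i1}^T,$$

$$U_i=\sum_ja_{ij}\psi_j(e_{ij}),\qquad S_n=\sum_{i,j}a_{ij}\psi_j'(e_{ij})D_{ij}^T,\qquad G_n=\sum_{i,j}a_{ij}\psi_j'(e_{ij})H_{ij}^T.$$

Let $B_i=U_i+G_nP_n^{-1}A_i$ and $K_n=\sum_iB_iB_i^T$. We assume the following conditions, where $|\cdot|$ is the Euclidean norm.

(A.1) The sizes $L_i=\sum_jR_{ij}|X_{ij}|$ of the observed covariates satisfy $\sup_n n^{-1}\sum_iE\{L_i1(L_i>\ell)\}\to0$ as $\ell\to\infty$.

(A.2) $P_n/n\to P$ in probability, for a positive definite matrix $P$.

(A.3) $S_n/n\to S$ and $K_n/n\to K$ in probability, for positive definite matrices $S$ and $K$.

Conditions (A.2) and (A.3) follow from (C.3) and (C.5) of [8], which require almost sure convergence and also a positive definite limit for $n^{-1}\sum_iA_iA_i^T$. We do not use (C.1) and (C.4) of [8], which require compact parameter spaces and uniform convergence of the estimating functions to limits with unique zeros. Nor do we use (C.2), continuous differentiability.

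Condition (A.1) is not listed in [8]. For identically distributed subjects it says only that $EL_1<\infty$. For fixed designs it holds if $n^{-1}\sum_{i,j}|X_{ij}|^{1+\delta}$ is bounded for some $\delta>0$.

**Theorem 1** *In the setting of Sections 2 and 3, under Conditions (A.1)–(A.3),*

$$n^{1/2}(\hat\theta-\theta_0)\to N(0,\,S^{-1}KS^{-1})\quad\text{in distribution.}$$

**Remark 2** To match the formulas of [8], read the score factor in each slope matrix there as the derivative of $\psi(x/b_j)$ in $x$. Read the coefficients of $X_{ik}$ in $B_i$ as the entries $-c_{jk}$ of $C$, which accounts for the minus sign printed there. Our $A_i$ and $P_n$ carry an extra factor $1/b_1$, which cancels.

The source does not specify which rows are used to estimate location and scatter in the second stage. The next result shows that the theorem does not depend on our visit-by-visit choice.

**Proposition 1** *Theorem 1 remains true if $\hat\eta_1,\dots,\hat\eta_m$ are arbitrary consistent estimates computed from all the data.*

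Finally, Condition (A.1) cannot simply be deleted.

**Proposition 2** *There is a model as in Sections 2 and 3, with identically distributed subjects, in which (C.1)–(C.5) of [8] hold but the conclusion of Theorem 1 fails.*

**Remark 3** For identically distributed subjects with normal errors and $r=1$, the value used in [8], Condition (A.1) follows from (A.3). Indeed, $\operatorname{tr}(S_n)/n$ is an average of independent, identically distributed nonnegative terms, which must therefore have finite mean. Normality and MAR make $e_{ij}$ independent of $(R_{ij},D_{ij})$, so $E\{R_{ij}w(D_{ij};\eta_j)|D_{ij}|^2\}<\infty$. Since $w(x;\eta_j)|x|^2$ grows linearly in $|x|$, this gives $EL_1<\infty$.

## 5. Discussions and future work

The preliminary estimator affects Equation (2) in two ways. It shifts the argument of $\psi_j$, which produces the term $G_nP_n^{-1}A_i$ in the variance. It also changes the vector multiplying $\psi_j$, which has no first-order effect because that vector is known before the response. Ellipticity is needed only to make each $e_{ij}$ symmetric given the past.

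As in the estimating equations of [8], the scales $b_j$ are the true ones. We do not treat estimated scales, or preliminary estimators that use later visits. The latter would need another argument, since $\hat D_{ij}$ would then depend on $e_{ij}$.

## Appendix 1. Proof of Theorem 1

Let $\mathcal F_j$ be generated by all covariates, all $\epsilon_{ik}$ with $k<j$, and all $R_{ik}$ with $k\le j$. The letter $M$ denotes constants that do not depend on $i$ or $n$.

**Lemma 1** *Given $\mathcal F_j$, the variables $\psi_j(e_{1j}),\dots,\psi_j(e_{nj})$ are independent with mean zero. Hence, for bounded $\mathcal F_j$-measurable vectors $v_i$,*

$$E\Big|\sum_iv_i\psi_j(e_{ij})\Big|^2\le M\sum_iE|v_i|^2.$$

*Proof.* The density of $e_i$ is a function of $\sum_ke_{ik}^2/b_k^2$. So $e_{ij}$ is symmetric given $X_i$ and $(e_{ik})_{k<j}$, or equivalently given $X_i$ and $(\epsilon_{ik})_{k<j}$. By MAR, conditioning also on $R_{i1},\dots,R_{ij}$ does not change its law. The first claim follows because the subjects are independent and $\psi_j$ is odd. The cross terms in the square therefore vanish, and $\psi_j$ is bounded. ∎

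The next lemma is an estimating-equation form of the Basic Corollary of [1]. Shrinking the estimator towards its target is a known device; see, for example, van de Geer [11].

**Lemma 2** *Let the random maps $F_n$ satisfy $(t-s)^T\{F_n(t)-F_n(s)\}\le0$ for all $s,t$, and let $F_n(\hat t_n)=0$ with probability tending to one. Suppose that $F_n(t_n)=Z_n-St_n+o_p(1)$ for every random sequence $t_n=O_p(1)$, where $Z_n=O_p(1)$ and $S$ is positive definite. Then $\hat t_n=S^{-1}Z_n+o_p(1)$.*

*Proof.* Put $\Delta_n=\hat t_n-S^{-1}Z_n$, $v_n=\Delta_n/(1+|\Delta_n|)$ and $t_n=S^{-1}Z_n+v_n$. Then $t_n=O_p(1)$ and $\hat t_n-t_n=|\Delta_n|v_n$. By monotonicity, with probability tending to one,

$$0\le v_n^TF_n(t_n)=-v_n^TSv_n+o_p(1).$$

Thus $v_n\to_p0$, and so $\Delta_n\to_p0$. ∎

*Proof of Theorem 1.* Reset $\hat\eta_j$ to $\eta_j$ whenever it leaves $N_j$. This changes (1) and (2) only on an event of vanishing probability. The vectors $a_{ij}$ and $\hat a_{ij}=R_{ij}\hat w_{ij}\hat D_{ij}$ are now uniformly bounded. They are also $\mathcal F_j$-measurable, because $\hat\beta_f$ uses only the first visit and does not occur in $\hat D_{i1}$. When $R_{ij}=0$ both vectors vanish, and we set $D_{ij}$, $\hat D_{ij}$ and $H_{ij}$ to zero.

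Put $T_i=|\epsilon_i|+L_i$, and let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. By (A.1), $T_I$ is uniformly integrable as $n$ varies. So $T_I$ and $n^{-1}\sum_iT_i$ are $O_p(1)$, and for any uniformly bounded random array $y_i$,

$$y_I\to_p0\quad\Longrightarrow\quad E\Big(n^{-1}\sum_iT_i|y_i|\Big)=E(T_I|y_I|)\to0. \tag{3}$$

*Step 1: the expansion.* Suppose for now that $\hat u=n^{1/2}(\hat\beta_f-\beta_0)=O_p(1)$. Since $Y_{ij}-\hat D_{ij}^T\theta_0=e_{ij}+n^{-1/2}H_{ij}^T\hat u$ at observed visits, $n^{1/2}(\hat\theta-\theta_0)$ is a zero of

$$F_n(t)=n^{-1/2}\sum_{i,j}\hat a_{ij}\,\psi_j\{e_{ij}+h_{ij}(t)\},\qquad h_{ij}(t)=n^{-1/2}(H_{ij}^T\hat u-\hat D_{ij}^Tt).$$

This map is monotone as in Lemma 2, because $\psi_j$ is nondecreasing and $\hat a_{ij}$ is a nonnegative multiple of $\hat D_{ij}$.

Take any $t_n=O_p(1)$. Let $q_{ij}$ be the slope of the chord of $\psi_j$ from $e_{ij}$ to $e_{ij}+h_{ij}(t_n)$, or $\psi_j'(e_{ij})$ if these points coincide. Then $|q_{ij}|\le M$, and exactly

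$$F_n(t_n)=n^{-1/2}\sum_{i,j}\hat a_{ij}\psi_j(e_{ij})+n^{-1}\sum_{i,j}\hat a_{ij}q_{ij}\,(H_{ij}^T\hat u-\hat D_{ij}^Tt_n). \tag{4}$$

Since dropout is monotone,

$$|D_{ij}|+|H_{ij}|\le MT_i,\qquad |\hat D_{ij}-D_{ij}|\le n^{-1/2}|\hat u|\,T_i. \tag{5}$$

Hence $D_{Ij}=O_p(1)$, $\hat D_{Ij}-D_{Ij}\to_p0$ and $h_{Ij}(t_n)\to_p0$. It follows that

$$\hat a_{Ij}-a_{Ij}\to_p0,\qquad q_{Ij}-\psi_j'(e_{Ij})\to_p0. \tag{6}$$

The first limit holds by continuity of $xw(x;\eta)$. For the second, $e_{Ij}$ has a density that does not depend on $n$, and $\psi_j$ is differentiable almost everywhere. So the supremum of $|\text{slope}-\psi_j'(e_{Ij})|$ over chords from $e_{Ij}$ of width at most $\delta$ tends to zero in probability as $\delta\to0$, uniformly in $n$.

In the first sum of (4), replace $\hat a_{ij}$ by $a_{ij}$. By Lemma 1, the error at visit $j$ has mean square at most $ME|\hat a_{Ij}-a_{Ij}|^2$, which tends to zero by (6). In the second sum, replace $\hat D_{ij}$ by $D_{ij}$, and then $\hat a_{ij}q_{ij}$ by $a_{ij}\psi_j'(e_{ij})$. These errors are $o_p(1)$ by (3), (5) and (6). With (A.3) we obtain

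$$F_n(t_n)=Z_n-St_n+o_p(1),\qquad Z_n=n^{-1/2}\sum_iU_i+n^{-1}G_n\hat u.$$

Here $Z_n=O_p(1)$, by Lemma 1 and the bound $|G_n|\le M\sum_iT_i$. Lemma 2 gives

$$n^{1/2}(\hat\theta-\theta_0)=S^{-1}\Big(n^{-1/2}\sum_iU_i+n^{-1}G_n\hat u\Big)+o_p(1). \tag{7}$$

*Step 2: the one-visit case.* Equation (1) is Equation (2) with $m=1$. In that case $\hat D_{i1}=D_{i1}=X_{i1}$ and $H_{i1}=0$, so Step 1 needs no assumption on $\hat u$. With (A.2) in place of (A.3), it yields

$$\hat u=P^{-1}n^{-1/2}\sum_iA_i+o_p(1)=O_p(1). \tag{8}$$

Thus (7) holds for every $m$.

*Step 3: the limit law.* The matrices $\Gamma_n=E(G_n/n)P^{-1}$ are nonrandom and bounded. So the vectors $\tilde B_i=U_i+\Gamma_nA_i$ are independent and uniformly bounded, and they have mean zero by Lemma 1.

The matrix $G_n$ is a sum of independent terms bounded by $MT_i$. Splitting these according to whether $T_i\le\ell$ gives

$$E|G_n-EG_n|/n\le M\ell n^{-1/2}+ME\{T_I1(T_I>\ell)\}.$$

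Letting $n\to\infty$ and then $\ell\to\infty$ shows that $(G_n-EG_n)/n\to_p0$. By (7), (8) and (A.2),

$$n^{1/2}(\hat\theta-\theta_0)=S^{-1}n^{-1/2}\sum_i\tilde B_i+o_p(1),\qquad \max_i|\tilde B_i-B_i|\to_p0.$$

The second relation and (A.3) give $n^{-1}\sum_i\tilde B_i\tilde B_i^T\to_pK$. By bounded convergence, the covariance of $n^{-1/2}\sum_i\tilde B_i$ tends to $K$. Its summands are independent, centred and bounded by $Mn^{-1/2}$, so it converges to $N(0,K)$ by Lindeberg's theorem. ∎

## Appendix 2. Proof of Proposition 1

The $\mathcal F_j$-measurability of $\hat\eta_j$ was used only for the first sum in (4). Fix $j$, and let $V(\eta)$ be one coordinate of

$$n^{-1/2}\sum_iR_{ij}w(\hat D_{ij};\eta)\hat D_{ij}\psi_j(e_{ij}).$$

The earlier argument applies to $V(\eta_j)$, so it suffices to show that $V(\hat\eta_j)-V(\eta_j)\to_p0$. We use the standard chaining argument.

Where $w<1$, the gradient of $\log w$ in $\eta\in N_j$ is bounded uniformly in $x$. Hence $xw(x;\eta)$ is Lipschitz in $\eta$, uniformly in $x$. Given $\mathcal F_j$, the increment $V(\eta)-V(\eta')$ is therefore a sum of $n$ independent centred terms bounded by $Mn^{-1/2}|\eta-\eta'|$. Hoeffding's inequality [2] gives

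$$\Pr\{|V(\eta)-V(\eta')|>x|\eta-\eta'|\}\le2\exp\{-x^2/(2M^2)\}.$$

By a union bound, the largest absolute value of $J$ increments with $|\eta-\eta'|\le\rho$ has mean at most $M\rho(\log 2J)^{1/2}$.

In the cube of half-width $\delta$ about $\eta_j$, take grids of mesh $2^{-k}\delta$, $k\ge0$. Join each point to a nearest point of the preceding grid, or to $\eta_j$ if $k=0$. Level $k$ has at most $M^{k+1}$ links, each of length at most $M2^{-k}\delta$. Since $V$ is continuous,

$$E\sup_{|\eta-\eta_j|\le\delta}|V(\eta)-V(\eta_j)|\le M\delta\sum_{k\ge0}2^{-k}(k+1)^{1/2}.$$

This holds for all $n$ and all small $\delta$, so consistency of $\hat\eta_j$ completes the proof. ∎

## Appendix 3. Proof of Proposition 2

Take $m=2$ and $p=r=1$, with any $\hat\eta_j$ allowed in Section 3. Let $\psi$ be a continuously differentiable Huber-type function, equal to $x$ on $[-1,1]$ and constant on $[2,\infty)$. Generate the following independently:

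- $X_{i1}$ is uniform on $(0,1)$.
- $\Pr(X_{i2}>x)=x^{-1/2}$ for $x\ge1$.
- $\epsilon_i$ is uniform on the unit disc with probability $0.95$, and otherwise uniform on the annulus $5\le|x|\le6$.

Then $\Sigma_0$ is the identity, so $e_i=\epsilon_i$, $H_{ij}=0$ and $G_n=0$. Let $R_{i2}=1$ exactly when $X_{i2}\le2$ or $1<\epsilon_{i1}<2$. This mechanism is MAR.

If $1<\epsilon_{i1}<2$, then $|e_{i2}|>4$ and $\psi'(e_{i2})=0$. All summands in (C.3) and (C.5) are therefore bounded, and the strong law applies. The subjects with $X_{i2}\le2$ make the limits positive definite. The estimating functions with the true regressors are continuously differentiable and have bounded summands, so their averages converge almost surely, uniformly on compact sets [3]. The limits vanish at the true parameters by Lemma 1. They vanish nowhere else, because every term is monotone and $\psi$ is strictly increasing at the errors of subjects with $X_{i2}\le2$ and $|\epsilon_i|<1$. Thus (C.1)–(C.5) hold.

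Suppose that $\hat t=n^{1/2}(\hat\theta-\theta_0)$ has a nonsingular normal limit, and let $\hat t_1$ be its first coordinate. Then $\hat t$ and $1/|\hat t_1|$ are $O_p(1)$. Also $F_n(0)=O_p(1)$ by Lemma 1, and $\hat\beta_f$ is consistent by Step 2. Since $F_n(\hat t)=0$,

$$O_p(1)=\hat t^TF_n(0)=n^{-1/2}\sum_{i,j}\hat a_{ij}^T\hat t\,\{\psi(e_{ij})-\psi(e_{ij}-n^{-1/2}\hat D_{ij}^T\hat t)\}, \tag{9}$$

and every summand is nonnegative.

Consider the subjects with $X_{i2}>n^{2/3}$ and $1<\epsilon_{i1}<2$. For each sign of $e_{i2}$, their number is binomial with mean proportional to $n^{2/3}$. Uniformly over these subjects, $\hat a_{i2}^T\hat t=\gamma\hat t_1+o_p(1)$ for a constant $\gamma>0$, and $n^{-1/2}\hat D_{i2}^T\hat t$ diverges with the sign of $\hat t_1$. With probability tending to one, each of them whose $e_{i2}$ has that sign contributes at least $\gamma|\hat t_1|\psi(2)$ to the sum. The right-hand side of (9) is then at least a positive constant times $n^{1/6}|\hat t_1|$, which is a contradiction. ∎
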